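# An Elementary Proof and a Correction of the Stability Bound for Fine-Grained Diffusion Guidance

Claude

*Autonomous unpublished manuscript*

## Abstract

Fine-Grained Guidance (Zhu et al., 2025) removes out-of-key notes from a diffusion model's output by clipping the predicted piano roll during sampling. Its main theoretical result bounds the effect of this clipping in Kullback–Leibler (KL) divergence. We show that the bound is false as printed, and we prove a corrected version by an elementary argument. Delaying the drift error by one grid step reduces the proof to translating Gaussian densities and applying Jensen's inequality. Girsanov's theorem, Novikov's condition, localization and the Fokker–Planck equation are not needed. Examples show why each correction is made. We also prove the other proposition of that paper, a minimax lower bound, exactly as stated and in a few lines.

## 1. Introduction

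Diffusion samplers are often modified so that their output obeys a hard constraint. For symbolic music, Zhu et al. (2025) suppress forbidden pitches in the predicted clean sample at every step. This raises two questions. (1) How far is the controlled output law $\tilde p$ from the true law $p$? (2) How far is it from the uncontrolled output law $\hat p$?

Their main result, Proposition 1 of that paper, addresses both. It asserts that if the noise predictor has mean squared error at most $\delta$ under the forward marginals, then

$$
\mathrm{KL}(\tilde p_{t_0}\|p_{t_0})\le\frac\delta2 I,\qquad
\mathrm{KL}(\tilde p_{t_0}\|\hat p_{t_0})\le\frac\delta2 I,\qquad
I=\int_{t_0}^T\frac{\beta(t)\,dt}{\sqrt{1-e^{-\int_{t_0}^t\beta}}}. \tag{1}
$$

**We do not prove (1), because both inequalities are false.** The Girsanov estimate on which they rest averages the drift error under the *first* argument of the divergence, which here is $\tilde p$ rather than $p$. It also involves the *square* of that error, while the derivation of (1) integrates its first power. We prove the statement obtained by repairing these two points.

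The contributions are the following.

- **Motivation:** Both divergences in (1) can be arbitrarily large while $\delta$ is arbitrarily small.
- **Methodology:** We prove the underlying entropy inequality from finite-dimensional Gaussian integrals.
- **Guarantees:** One lemma gives two corrected forms of (1). The first keeps the original hypothesis, and the second keeps the original divergences.
- **Sharpness:** The corrected constant is asymptotically optimal under the original hypothesis.

### 1.1 Related Work

**Entropy bounds for diffusions.** The inequality in our Lemma 1 is classical and goes back at least to Föllmer (1985). The shortest proof we know of its path-space form is that of Lehec (2013, Proposition 1), by Girsanov's theorem and stopping. Chen et al. (2023) use a related localization for diffusion models. Khelifa et al. (2026) work with the Fokker–Planck equation, and Reeves and Pfister (2025) give an elementary analysis in discrete time. Appendix B compares these proofs with ours.

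**Borrowed ideas.** Combining entropy duality with simple adapted drifts is the approach of Boué and Dupuis (1998). Lagged averages are a standard device in the construction of the Itô integral. Continuity of the solution map for additive noise is familiar from Freidlin–Wentzell theory. Our contribution to the proof is to arrange these ideas so that no continuous-time change of measure occurs.

**Projected denoisers and tail errors.** The observation that clipping cannot increase the prediction error is taken from Zhu et al. (2025). It is also used by Zhou (2026). Lee et al. (2022) hide score errors in the tails to obtain a counterexample for Langevin dynamics, and Zhou (2026) amplifies such errors to make the moments of discretized samplers diverge. Our counterexample uses the same idea, together with a barrier that separates the clipped sampler from the unclipped one.

## 2. Background: Guided Diffusion on Piano Rolls

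**Data and constraint.** A piano roll with $L$ time steps and $H$ pitches is a vector $X_0\in\{0,1\}^d$, where $d=LH$. For a set $J$ of forbidden positions, let

$$K=\{x\in\mathbb R^d:\ x_j\le 1/2\text{ for all }j\in J\}.$$

The projection $\Pi$ onto $K$ replaces $x_j$ by $\min(x_j,1/2)$ for $j\in J$.

**The three samplers.** Fix $0<t_0<T$ and a continuous positive schedule $\beta$ on $[0,T]$. Put $\bar\alpha_t=e^{-\int_0^t\beta}$, and let $p_t$ be the law of $X_t=\sqrt{\bar\alpha_t}X_0+\sqrt{1-\bar\alpha_t}\,N$, where $N$ is an independent standard Gaussian. A noise predictor $\varepsilon$ defines a sampler, run from $T$ down to $t_0$:

$$dX_t=-\beta(t)\Big[\frac12X_t-\frac{\varepsilon(X_t,t)}{\sqrt{1-\bar\alpha_t}}\Big]dt+\sqrt{\beta(t)}\,d\bar W_t. \tag{2}$$

Its predicted clean sample is $m=(x-\sqrt{1-\bar\alpha_t}\,\varepsilon)/\sqrt{\bar\alpha_t}$. We consider three choices.

| Sampler | Noise predictor | Predicted clean sample | Law at time $t$ |
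|---|---|---|---|
| Exact | $\varepsilon^*=\mathbb E[N\mid X_t=x]$ | $m^*=\mathbb E[X_0\mid X_t=x]$ | $p_t$ |
| Uncontrolled | $\varepsilon_\theta$ | $\hat m$ | $\hat p_t$ |
| Controlled | $\tilde\varepsilon_\theta$ | $\tilde m=\Pi\hat m$ | $\tilde p_t$ |

The exact sampler started from $p_T$ has marginals $p_t$. This is the usual time-reversal formula (Anderson, 1982), which is part of the SDE formulation under which (1) is stated.

**Standing assumptions.**

- **(A1)** $X_0\in K$ almost surely.
- **(A2)** All three samplers start from $p_T$.
- **(A3)** $\varepsilon_\theta$ is Borel, locally bounded, and locally Lipschitz in $x$ uniformly in $t\in[t_0,T]$. The samplers do not explode.

The original proof uses (A1) and (A2). Assumption (A3) makes the samplers well defined, and no Lipschitz constant enters our bounds.

**Signal-to-noise coordinates.** Set $s=\bar\alpha_t/(1-\bar\alpha_t)$ and $Y_s=\sqrt{\bar\alpha_t}X_t/(1-\bar\alpha_t)$. As $t$ decreases from $T$ to $t_0$, the variable $s$ increases from some $s_0>0$ to some $s_1<\infty$. Regard $m$ as a function of $(y,s)$. As computed in Appendix A.1, equation (2) becomes

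$$Y_s=\xi+\int_{s_0}^s m(Y_r,r)\,dr+W_s,\qquad m=\frac ys-\frac{\varepsilon}{\sqrt s}, \tag{3}$$

where $W$ is a Brownian motion with $W_{s_0}=0$, independent of the initial value $\xi$. The quantity that replaces $I$ is

$$\Lambda=\int_{t_0}^T\frac{\beta(t)}{1-\bar\alpha_t}\,dt=\log\frac{s_1}{s_0}.$$

## 3. Methodology: Delaying the Drift

### 3.1 Comparing Two Samplers

By (3), the samplers differ only in their drifts. One sampler can therefore be viewed as another driven by shifted noise. If the shift is delayed by one grid step, each increment of it is known before the Gaussian increment to which it is added. Its cost is then that of translating a Gaussian by a constant. This gives the following lemma, proved in Appendix A.2.

**Lemma 1.** *Let $b,b'$ be Borel and locally bounded, and locally Lipschitz in $y$ uniformly in $s$. Let $Y,Y'$ be non-exploding solutions of the integral equation in (3) with drifts $b,b'$ and the same $(\xi,W)$. Then*

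$$\mathrm{KL}\big(\mathrm{Law}(Y_{s_1})\,\|\,\mathrm{Law}(Y'_{s_1})\big)\le\frac12\int_{s_0}^{s_1}\mathbb E\,|(b-b')(Y_s,s)|^2\,ds.$$

### 3.2 Stability of the Sampling Control

For $0<\lambda<1$, let $D_\lambda(\mu\|\nu)=-\frac1{1-\lambda}\log\int\mu^\lambda\nu^{1-\lambda}$ denote the Rényi divergence. The corrected form of (1), proved in Appendix A.3, is as follows.

**Proposition 1.** *Assume (A1)–(A3).*

*(a) If $\mathbb E_{p_t}|\varepsilon^*-\varepsilon_\theta|^2\le\delta$ for all $t\in[t_0,T]$, then*

$$\mathrm{KL}(p_{t_0}\|\tilde p_{t_0})\le\frac\delta2\Lambda,\qquad \mathrm{KL}(p_{t_0}\|\hat p_{t_0})\le\frac\delta2\Lambda,$$

*and for every $0<\lambda<1$,*

$$D_\lambda(\tilde p_{t_0}\|p_{t_0})\le\frac{\lambda}{1-\lambda}\cdot\frac\delta2\Lambda,\qquad D_\lambda(\tilde p_{t_0}\|\hat p_{t_0})\le\frac1{1-\lambda}\cdot\frac\delta2\Lambda.$$

*(b) If $\mathbb E_{\tilde p_t}|\varepsilon^*-\varepsilon_\theta|^2\le\delta$ for all $t\in[t_0,T]$, then*

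$$\mathrm{KL}(\tilde p_{t_0}\|p_{t_0})+\mathrm{KL}(\tilde p_{t_0}\|\hat p_{t_0})\le\frac\delta2\Lambda.$$

Part (a) uses the original hypothesis and confirms the intended message, that the three laws overlap substantially when $\delta$ is small. For example, $\lambda=1/2$ gives $\int\sqrt{\tilde p_{t_0}\hat p_{t_0}}\ge e^{-\delta\Lambda/2}$. Part (b) bounds the sum of the two divergences in (1). A uniform bound $|\varepsilon^*-\varepsilon_\theta|^2\le\delta$ implies both hypotheses.

## 4. Challenges for the Original Statements

Could a better argument bound the divergences in (1) under the original hypothesis, perhaps with a larger constant? The next proposition, proved in Appendix A.4, rules this out. In particular, the Rényi bounds above have no finite analogue at $\lambda=1$.

**Proposition 2.** *Fix $\beta,t_0,T,d$ and a nonempty $J$, and let $X_0=0$. For every $\delta>0$ and $M<\infty$ there is a predictor $\varepsilon_\theta$, globally Lipschitz in $x$ and satisfying (A3), such that $\mathbb E_{p_t}|\varepsilon^*-\varepsilon_\theta|^2\le\delta$ for all $t\in[t_0,T]$, while*

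$$\mathrm{KL}(\tilde p_{t_0}\|p_{t_0})>M\qquad\text{and}\qquad\mathrm{KL}(\tilde p_{t_0}\|\hat p_{t_0})>M.$$

The second result of Zhu et al. (2025) concerns models without control. Let $E$ be the nonempty set of piano rolls with an unresolved out-of-key note. Let $\Omega\subset\mathbb R^d$ consist of the vectors that land in $E$ after thresholding at $1/2$. Given $\alpha,c,B>0$, let $\mathcal P_0$ be the class of probability densities $f(x)e^{-c|x|^2}$ in which $f\ge\alpha$ is $B$-Lipschitz. For $\eta>0$, let $\mathcal P_\eta=\{p\in\mathcal P_0:p(\Omega)=\eta\}$. Their Proposition 2 holds at full strength, with a constant independent of $\eta$.

**Proposition 3.** *Let $C=\alpha\int_\Omega e^{-c|x|^2}dx$. Then $C>0$, and whenever $\mathcal P_\eta$ is nonempty,*

$$\inf_{\hat q}\ \sup_{p\in\mathcal P_\eta}\mathbb E\,\hat q(\Omega)\ \ge\ C\,n^{-1/(LH+2)}-\eta\qquad\text{for all }n\ge1,$$

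*where $\hat q$ ranges over estimators based on $n$ samples.*

The proof in Appendix A.5 shows that the right side is never positive. The left side is zero, since an estimator may always output silence. The inequality is therefore true, but it gives no information about learning rates.

## 5. Examples: An Ablation of the Corrections

We now check that neither repair of (1) suffices alone, and that (A1) is needed. Throughout, $d=1$. With $S=\int_{t_0}^T\beta$,

$$I=\int_0^S\frac{du}{\sqrt{1-e^{-u}}}=S+2\log\big(1+\sqrt{1-e^{-S}}\big)\le S+2\log2.$$

Thus $I$ stays bounded as $t_0\downarrow0$, whereas $\Lambda\to\infty$.

**Only reversing the divergence.** Take $X_0=0$, $J=\emptyset$ and $\varepsilon_\theta=0$. The original hypothesis holds with $\delta=1$, and the exact sampler ends at $\mathcal N(0,s_1)$ in the coordinates (3). The controlled drift is $y/s$, so $Y_{s_1}/s_1=\xi/s_0+\int_{s_0}^{s_1} s^{-1}dW_s$. Hence $Y_{s_1}\sim\mathcal N(0,\rho s_1)$ with $\rho=2e^\Lambda-1$, and

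$$\mathrm{KL}(p_{t_0}\|\tilde p_{t_0})=\tfrac12\big(\log\rho+\rho^{-1}-1\big)\ge\tfrac12(\Lambda-1).$$

The KL bound in Proposition 1(a) is therefore asymptotically attained, and $\Lambda$ cannot be replaced by $I$.

**Only changing the hypothesis.** Take $X_0=0$ and $\varepsilon_\theta=\varepsilon^*+\sqrt\delta$, so that the squared error equals $\delta$ everywhere. The drift $-\sqrt{\delta/s}$ is never clipped, and it moves the final mean by $-2\sqrt\delta(\sqrt{s_1}-\sqrt{s_0})$. Therefore

$$\mathrm{KL}(\tilde p_{t_0}\|p_{t_0})=2\delta(1-e^{-\Lambda/2})^2\longrightarrow2\delta\qquad(t_0\downarrow0).$$

If $\int_0^T\beta\le2$, this limit exceeds $(1+\log2)\delta\ge\delta I/2$. So $I$ cannot be used in Proposition 1(b) either.

**Dropping (A1).** Take $X_0=1$ at a forbidden position and $\varepsilon_\theta=\varepsilon^*$. Then $\delta=0$, but clipping changes the drift from $1$ to $1/2$, so $\tilde p_{t_0}\ne p_{t_0}$.

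**Remark 1.** The appendix of Zhu et al. (2025) at times restarts the noise schedule at $t_0$, which treats $X_{t_0}$ as the clean sample. This reading does not rescue (1). In the first example, $p_{t_0}$ becomes a point mass and $\tilde p_{t_0}$ is a nondegenerate Gaussian, so their divergence is infinite while $I$ is finite.

## 6. Limitations and Future Work

Proposition 1 is a correction of (1), and the general inequality behind it is known. Like the original analysis, ours concerns continuous-time samplers started from $p_T$, so it does not cover the ten-step sampler used in practice. It also requires the data to satisfy the constraint, which excludes steering toward a scale that the training data violate. The nonconvex rhythmic constraints of Zhu et al. (2025) would need a different projection estimate.

## 7. Conclusion

Clipping the predicted piano roll preserves the usual KL guarantee of a diffusion sampler. The proof needs only a pointwise inequality for clipping and an entropy inequality obtained from delayed Gaussian shifts. The printed bound requires a different time weight, together with a change in either the divergence or the measure under which the error is evaluated.

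## Appendix A. Proofs and Calculations

### A.1 Calculation for Section 2

Write $\tau=T-t$, $\sigma^2=1-\bar\alpha_t$ and $\gamma=\sqrt{\bar\alpha_t}/\sigma^2$. In terms of $m$, equation (2) reads

$$dX=\beta\big[(\tfrac12-\sigma^{-2})X+\gamma m\big]d\tau+\sqrt\beta\,dB_\tau$$

for a Brownian motion $B$. Differentiation gives

$$\frac{d\gamma}{d\tau}=\beta\gamma\big(\sigma^{-2}-\tfrac12\big),\qquad\frac{ds}{d\tau}=\beta\gamma^2=\frac{\beta s}{\sigma^2}.$$

Hence $d(\gamma X)=m\,ds+\gamma\sqrt\beta\,dB_\tau$. The last term has independent Gaussian increments of variance $ds$ in each coordinate, which gives (3). Integrating $ds/s=\beta\sigma^{-2}d\tau$ gives $\Lambda=\log(s_1/s_0)$.

### A.2 Proof of Lemma 1

We use one fact about KL divergence, the Donsker–Varadhan formula on $\mathbb R^d$ (Dupuis and Ellis, 1997, Lemma 1.4.3):

$$\mathrm{KL}(\mu\|\nu)=\sup_{g\text{ bounded continuous}}\Big\{\int g\,d\mu-\log\int e^g\,d\nu\Big\}. \tag{4}$$

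Put $u_s=(b-b')(Y_s,s)$ and $U_s=\int_{s_0}^su_r\,dr$. We may assume that $\mathcal E=\frac12\mathbb E\int_{s_0}^{s_1}|u_s|^2ds$ is finite.

**Step 1: move the error into the noise.** For $x\in\mathbb R^d$ and a continuous path $w$, let $\Phi(x,w)$ be the endpoint $y_{s_1}$ of the solution of

$$y_s=x+\int_{s_0}^sb'(y_r,r)\,dr+w_s.$$

Set $\Phi=0$ if the solution explodes. The non-exploding inputs form an open set on which $\Phi$ is continuous in the uniform norm. Indeed, let $\kappa$ be a Lipschitz constant of $b'$ on a ball containing the unit neighborhood of a solution $y$. By Grönwall's inequality, the solution for $(x',w')$ stays within $e^{\kappa(s_1-s_0)}(|x-x'|+\|w-w'\|_\infty)$ of $y$, provided this number is below $1$.

The equations for $Y'$ and $Y$ say that $(\xi,W)$ and $(\xi,W+U)$ almost surely lie in this open set, and that

$$Y'_{s_1}=\Phi(\xi,W),\qquad Y_{s_1}=\Phi(\xi,W+U).$$

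**Step 2: delay.** Let $h=(s_1-s_0)/n$ and $r_k=s_0+kh$. Define

$$G_k=W_{r_k}-W_{r_{k-1}},\qquad v_1=0,\qquad v_k=U_{r_{k-1}}-U_{r_{k-2}}\quad(2\le k\le n).$$

Then $v_k$ is determined by the past at time $r_{k-1}$, while $G_k\sim\mathcal N(0,h\,\mathrm{Id})$ is independent of that past. Let $W^n$ and $Z^n$ be the polygonal paths from $0$ with increments $G_k$ and $G_k+v_k$ respectively. Since $Z^n_{r_k}=W_{r_k}+U_{r_{k-1}}$ for $k\ge1$, uniform continuity gives $W^n\to W$ and $Z^n\to W+U$ uniformly.

**Step 3: translate the Gaussians.** Let $\varphi$ be the density of $G_k$, and put

$$\ell_k=\frac{\langle v_k,G_k\rangle}{h}+\frac{|v_k|^2}{2h}.$$

Because $\varphi(z)e^{-\langle v,z\rangle/h-|v|^2/2h}=\varphi(z+v)$, every bounded Borel $\psi$ satisfies

$$\mathbb E\big[\psi(G_k+v_k)\,e^{-\ell_k}\,\big|\,\text{past at }r_{k-1}\big]=\int\psi(z)\varphi(z)\,dz.$$

Here $\psi$ may also depend on that past. Fix a bounded continuous $g$. Applying this identity for $k=n,n-1,\dots,1$ gives

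$$\mathbb E\,e^{g(\Phi(\xi,Z^n))-\sum_k\ell_k}=\mathbb E\,e^{g(\Phi(\xi,W^n))}.$$

By independence, $\mathbb E\langle v_k,G_k\rangle=0$. Jensen's inequality and then Cauchy–Schwarz yield

$$\mathbb E\,g(\Phi(\xi,Z^n))-\log\mathbb E\,e^{g(\Phi(\xi,W^n))}\le\sum_k\frac{\mathbb E|v_k|^2}{2h}\le\mathcal E.$$

By Steps 1 and 2 and bounded convergence, the left side tends to $\mathbb E\,g(Y_{s_1})-\log\mathbb E\,e^{g(Y'_{s_1})}$. Taking the supremum in (4) finishes the proof. ∎

### A.3 Proof of Proposition 1

Lemma 1 applies to all three drifts: $m^*$ is smooth, $\hat m$ is covered by (A3), and $\Pi$ is $1$-Lipschitz.

By (A1), $m_j^*\le1/2$ for $j\in J$. So in every coordinate, $\tilde m_j$ lies between $m_j^*$ and $\hat m_j$. Consequently, at every point,

$$|m^*-\tilde m|^2+|\tilde m-\hat m|^2\le|m^*-\hat m|^2=\frac{|\varepsilon^*-\varepsilon_\theta|^2}{s}. \tag{5}$$

**Part (a).** Apply Lemma 1 with $b=m^*$ and $b'\in\{\tilde m,\hat m\}$. The expectation is under the exact sampler. By (5), each divergence is at most $\frac12\int_{s_0}^{s_1}\delta\,ds/s=\delta\Lambda/2$.

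For the Rényi bounds, write $p=p_{t_0}$ and take densities with respect to a common dominating measure. Jensen's inequality gives

$$-\log\int\mu^\lambda\nu^{1-\lambda}\le-\log\mathbb E_p\Big[\Big(\frac\mu p\Big)^\lambda\Big(\frac\nu p\Big)^{1-\lambda}\Big]\le\lambda\,\mathrm{KL}(p\|\mu)+(1-\lambda)\,\mathrm{KL}(p\|\nu).$$

Take $\mu=\tilde p_{t_0}$ and $\nu\in\{p_{t_0},\hat p_{t_0}\}$.

**Part (b).** Apply Lemma 1 with $b=\tilde m$ and $b'\in\{m^*,\hat m\}$. Both expectations are under the controlled sampler. Add the two bounds and use (5). ∎

### A.4 Proof of Proposition 2

It suffices to treat $d=1$ with that position forbidden. In higher dimensions, use the exact predictor on the other coordinates. They are then independent of this one and have the same law under all three samplers.

Work with $V=-Y$, whose initial value is $\zeta\sim\mathcal N(0,s_0)$ and whose noise is $B=-W$. Let $\Delta=s_1-s_0$, let $R$ be large, and put $Q=e^{R^3\Delta/2}>R+3$. Define a bounded Lipschitz function by

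$$f(v)=R^3(v-R)_+\quad(v\le Q),\qquad f(v)=-Q\quad(v\ge Q+1),$$

with linear interpolation on $[Q,Q+1]$. Choose $\varepsilon_\theta$ through (3) so that $\hat m(y,s)=-f(-y)$. The exact, uncontrolled and controlled processes $V,\hat V,\tilde V$ then have drifts $0$, $f$ and $\max(f,-1/2)$. We compare their probabilities of ending in $A=[Q+2,\infty)$.

**The prediction error is small.** We have $|f(v)|\le R^3v\,\mathbf 1\{v>R\}$ and $V_s\sim\mathcal N(0,s)$. Thus, uniformly in $t$,

$$\mathbb E_{p_t}|\varepsilon^*-\varepsilon_\theta|^2=s\,\mathbb Ef(V_s)^2\le s_1R^6\,\mathbb E\big[V_{s_1}^2\mathbf 1\{V_{s_1}>R\}\big]\longrightarrow0\qquad(R\to\infty).$$

**The exact and uncontrolled samplers rarely end in $A$.** The Gaussian tail bound gives $\mathbb P(V_{s_1}\in A)\le e^{-Q^2/(2s_1)}$. If $\hat V_{s_1}\in A$, one of two cases occurs.

- The path stays above $Q+1$ throughout. Its drift is then negative, so $\zeta+B_{s_1}\ge Q$. This has probability at most $e^{-Q^2/(2s_1)}$.
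- The path visits $Q+1$ for the last time at some $r$. Then $B_{s_1}-B_r\ge1+Q(s_1-r)$, so the Brownian motion $a\mapsto B_{s_1}-B_{s_1-a}$ meets the line $1+Qa$. The probability that a standard Brownian motion ever meets this line is $e^{-2Q}$ (Karatzas and Shreve, 1991, §3.5.C).

For large $R$, both $\mathbb P(V_{s_1}\in A)$ and $\mathbb P(\hat V_{s_1}\in A)$ are therefore at most $e^{-Q}$.

**The controlled sampler ends in $A$ far more often.** Put $\omega=\frac12+6/\Delta$ and consider the event

$$R+2\le\zeta\le R+3,\qquad\sup_s|B_s-\omega(s-s_0)|\le\tfrac12.$$

The two conditions are independent, and Wiener measure has full support. The event therefore has probability at least $c_0e^{-(R+3)^2/(2s_0)}$, with $c_0>0$ independent of $R$.

On this event, until $\tilde V$ reaches $Q$, the function $z=\tilde V-R$ satisfies $z_s\ge1+R^3\int_{s_0}^s(z_r)_+\,dr$. Hence $z_s\ge e^{R^3(s-s_0)}$, and $\tilde V$ reaches $Q$ at some time $r\le s_0+\Delta/2$. Its drift is always at least $-1/2$, so

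$$\tilde V_{s_1}\ge Q+(\omega-\tfrac12)(s_1-r)-1\ge Q+2.$$

**Conclusion.** Restricting two laws to the partition $\{A,A^c\}$ gives $\mathrm{KL}(\mu\|\nu)\ge\mu(A)\log(1/\nu(A))-\log2$. Both divergences in the proposition are thus at least

$$c_0\exp\Big(\frac{R^3\Delta}{2}-\frac{(R+3)^2}{2s_0}\Big)-\log2,$$

which tends to infinity with $R$. ∎

### A.5 Proof of Proposition 3

The set $\Omega$ contains an open orthant with vertex $(\frac12,\dots,\frac12)$, so $C>0$. Every $p\in\mathcal P_\eta$ satisfies $p(x)\ge\alpha e^{-c|x|^2}$, and hence $\eta=p(\Omega)\ge C\ge Cn^{-1/(LH+2)}$. The right side of the asserted inequality is therefore at most zero, and the left side is nonnegative. ∎

## Appendix B. Comparison with Earlier Proofs

**Proofs by change of measure.** Lehec (2013) forms an exponential of an Itô integral, checks Novikov's condition for drifts of bounded energy, and applies Girsanov's theorem. He then removes the bound using stopping times and lower semicontinuity of entropy on Wiener space. Chen et al. (2023), on whom Zhu et al. (2025) rely, also localize Girsanov's theorem. These proofs are short once that theory is available. Appendix A.2 uses no stochastic integral and no stopping time. With finitely many Gaussian increments, the weight $e^{-\sum_k\ell_k}$ has mean one for every adapted drift, so there is no integrability condition to impose and later remove.

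**Proofs by differentiating the entropy.** The Fokker–Planck argument can give finer information about marginals, as in Khelifa et al. (2026). It needs regularity and tail conditions on the densities to justify differentiation and integration by parts. Our proof of Lemma 1 never uses the densities of the samplers.

**Proofs in discrete time.** Reeves and Pfister (2025) compare an Euler chain with an exact comparison chain, and bound the resulting discretization term through the I-MMSE identity. Their theorem concerns the discrete sampler, with the true law as the first argument of the divergence. We discretize only the driving path and keep the exact solution map. No discretization term appears, and the same lemma gives both parts of Proposition 1.
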